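# Square-Root and Cube-Root Laws for an Epistemic Congress

Claude

*Autonomous unpublished manuscript*

> *Sixty or seventy men may be more properly trusted with a given degree of power than six or seven. But it does not follow that six or seven hundred would be proportionably a better depositary. (Federalist Paper No. 55)* — James Madison

**Abstract.** When $n$ voters err independently, the most accurate congress of top experts contains a constant fraction of them, whereas real congresses grow roughly like $n^{1/3}$. We show that this gap can close once votes depend on the issue, so that even experts are sometimes misled together. Under standard premises for correlated juries and a smoothness condition, the optimal size is asymptotic to an explicit constant times $n^{1/(1+\beta)}$, where $\beta$ is the upper tail exponent of the competence distribution. Uniform competence gives a square-root law, and a linearly vanishing density gives a cube-root law. Seats are free, and misleading issues may be arbitrarily rare. We then optimize over *all* monotone voting rules. The asymptotically optimal rule is essentially unique: it is a congress of the same order of size, whose members are weighted by their competence above a cutoff. A congress with equal votes comes within a factor $4/3$ of its avoidable error, and within $6.2\%$ for power tails.

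## 1 Introduction

Two classical prescriptions for the size of a legislature are the cube-root law of Taagepera [1972] and the square-root law of Auriol and Gary-Bobo [2012]. Both weigh the benefits of representation against its costs. The epistemic approach asks only how often the legislature decides correctly, and it has so far given a very different answer.

Magdon-Ismail and Xia [2018] found that, when seats are free, the optimal number of representatives is linear in the population. Revel, Lin and Halpern [2021] showed that it remains linear even if the seats go to the best experts in society. Yet their regression on 240 legislatures gives sizes of order $n^{0.36}$. On this account, every large country has far too small a congress.

Both results assume that voters err independently. A large congress is then almost never wrong, and the linear optimum comes from comparing exponentially small probabilities. Real voters share evidence, and when the evidence misleads, many of them err together. We ask what the optimal size is in that case. We also ask whether a congress is the right institution at all, or whether weights, chambers, districts or delegation could do substantially better.

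### 1.1 Our Contribution

We keep the best-experts model of Revel et al., but let competence depend on a random issue, as in Dietrich and Spiekermann [2013].

Our first result determines the optimal size. If the fraction of voters within $x$ of ideal competence behaves like $cx^\beta$, the optimal size is asymptotic to an explicit constant times $n^{1/(1+\beta)}$ (Theorem 1). The constant does not depend on how often hard issues occur. For example, in the uniform model of Revel et al., hard issues of frequency $e^{-o(\sqrt n)}$ already move the optimum from $\Theta(n)$ to $\Theta(\sqrt n)$ (Corollary 1). Under much weaker assumptions, the optimum is linear exactly when no issue comes close to being a toss-up for an ideal expert (Theorem 2).

Our second result solves the design problem over all monotone rules, to leading order and for arbitrary competence profiles (Theorem 3). Although the optimization allows every citizen to take part, the solution is a weighted congress. For power tails, every asymptotically optimal rule gives all but a vanishing share of the voting power to $\Theta(n^{1/(1+\beta)})$ people. Equal votes cost at most a factor $4/3$ in avoidable error, and this is tight (Theorem 4).

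The main technical step is a lower bound on the error of an arbitrary monotone rule by a quadratic function of its Shapley–Shubik power index. The bound is asymptotically attained by weighted majorities.

### 1.2 Related Work

Voters who are independent only conditionally on a common cause were studied by Ladha [1993] and Dietrich and Spiekermann [2013]; see also Pivato [2017]. Under the premises of Dietrich and Spiekermann, voters are identical and larger juries are always better. Galesic et al. [2018] obtain moderate optimal sizes for randomly chosen groups, using task distributions that violate those premises. Mannes et al. [2014] document the accuracy of small selected crowds. Gilbert et al. [2026] study delegation under a binary common signal. None of these works determines how the optimal size grows with the population.

For independent voters, the optimal rule is weighted majority with log-odds weights [Nitzan and Paroush, 1982; Shapley and Grofman, 1984]. Theorem 3 is an asymptotic counterpart for correlated voters, and its weights are quite different.

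The closest mathematical precedents come from classification. For $k$ *identical* conditionally independent voters, the $1/k$ term in our expansion is due to Lopes [2020]; see also Cannings and Samworth [2017]. Samworth [2012] optimizes weighted nearest-neighbour classifiers through a bias–variance expansion. He obtains truncated weights and a universal ratio to the unweighted rule, and our optimization over weights follows that pattern. His lower bound concerns a class of weighted votes, whereas ours must cover every monotone Boolean function.

Finally, we represent a rule by a random threshold, a classical device in game theory and reliability theory [Owen, 1972; Barlow and Proschan, 1975]. Kalai [2004] and Kalai and Lifshitz [2025] relate the width of this threshold to the largest Shapley–Shubik index.

## 2 Model

There are $n$ voters and two options, $0$ and $1$. The ground truth is uniformly random. Independently of it, the issue has a random type $\theta$, which describes the evidence that all voters share. Voter $i$ has a *deficit* $d_i\in[0,1]$, and we sort the voters so that $d_1\le\dots\le d_n$.

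Given $\theta$ and the ground truth, the voters are correct independently, voter $i$ with probability $p(d_i,\theta)$. The function $p$ is nonincreasing in $d$. We write $P=p(0,\theta)$ for the competence of an ideal expert on the issue. The model of Revel et al. is the case of constant $\theta$. Error probabilities are always conditional on the deficits.

A *rule* is a nonconstant monotone function $f:\{0,1\}^n\to\{0,1\}$ from votes to decisions. It may be tailored to the deficits and to the law of $\theta$, and it need not treat voters or options symmetrically. For a probability vector $w$, the weighted majority $f_w$ outputs $1$ when $\sum_i w_ix_i>1/2$. For odd $k$, the *congress* $\mathrm{Maj}_k$ is the majority of the $k$ best voters.

Suppose the voters switch from $0$ to $1$ one at a time, in uniformly random order. The probability $\phi_i(f)$ that voter $i$ changes the outcome is her *Shapley–Shubik index* [Shapley and Shubik, 1954]. These indices sum to $1$.

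An infinite congress of ideal experts errs with probability $e_\infty=\Pr[P<\frac12]+\frac12\Pr[P=\frac12]$. The *regret*, or avoidable error, of a rule is
$$R(f)=\Pr[f\text{ is wrong}]-e_\infty .$$
Minimizing regret is the same as maximizing accuracy. We use three assumptions.

- **(A1) Experts tend to be right.** The following function is nondecreasing on $[0,\frac12]$:
$$G(x)=\tfrac12\left(\Pr[\tfrac12<P\le\tfrac12+x]-\Pr[\tfrac12-x\le P<\tfrac12]\right).$$
- **(A2) Toss-ups occur.** Near $\frac12$, $P$ has a density $g$. It is differentiable at $\frac12$, and $\gamma:=g'(\frac12)>0$.
- **(A3) Competence matters on toss-ups.** There are a constant $C$ and a slope $S=S(\theta)\in[0,C]$ such that $|p(d,\theta)-P+Sd|\le Cd^2$ for all $d,\theta$. The conditional law of $S$ given $P=t$ is weakly continuous at $t=\frac12$, and $\mathbb E[S\mid P=\frac12]>0$.

Assumption (A1) is the competence premise of Dietrich and Spiekermann, applied to the ideal expert. Appendix B verifies all three for standard models, including correlated Gaussian signals. Since $g\ge0$ and $\gamma>0$, we have $g(\frac12)>0$. The issues affect our answers through two constants,
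$$s=g(\tfrac12)\,\mathbb E[S\mid P=\tfrac12],\qquad \kappa=\frac{\gamma}{8s}.$$
By (A1) and (A2), for some $c_0>0$,
$$G(x)=(\gamma/2+o(1))x^2\ \text{ as }x\to0,\qquad G(x)\ge c_0x^2\ \text{ on }[0,\tfrac12].\tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $N(x)=|\{i:d_i<x\}|$. We use the inequality of Hoeffding [1963] in the following form. For independent $X_i\in[0,1]$, each tail of $\sum_i w_i(X_i-\mathbb EX_i)$ beyond $x>0$ has probability at most $e^{-2x^2/\|w\|^2}$.

## 3 Optimal Congress Size

Let $K^\star$ be any odd $k\le n$ that minimizes $R(\mathrm{Maj}_k)$. For a level $\Lambda>0$ and a probability vector $w$, define
$$Q_\Lambda(w)=\sum_i\min(d_i,\Lambda)\,w_i+\kappa\|w\|^2 .$$
The first term charges for giving power to weaker voters, and the second for concentrating power in few hands. Our asymptotic formulas all rest on the following lemma.

**Lemma 1.** *Assume (A1)–(A3) and fix $M>0$. Let $\Lambda\to0$, with $\sum_i(\Lambda-d_i)_+\le M$.*

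- *Every rule $f$ with $R(f)\le M\Lambda$ satisfies $R(f)\ge s\,Q_\Lambda(\phi(f))-o(\Lambda)$.*
- *If $\|w\|^2\le M\Lambda$ and $w_i=0$ whenever $d_i>\Lambda$, then $R(f_w)\le s\,Q_\Lambda(w)+o(\Lambda)$.*

*The error terms are uniform over $n$, the deficits, $f$ and $w$.*

The difficulty is that an arbitrary rule may react in complicated ways to the many voters who are far from ideal. Monotonicity lets us improve all of them to deficit $\Lambda$. The resulting society is a small perturbation of a homogeneous one, and we handle the perturbation by a change of measure.

For $u\in\mathbb R^n$, define the *threshold* of $f$ by
$$T_f(u)=\min_{A:\,f(\mathbf 1_A)=1}\ \max_{i\in A}u_i .$$
Then $f(\mathbf 1[u_1\le t],\dots,\mathbf 1[u_n\le t])=1$ exactly when $T_f(u)\le t$. The threshold is nondecreasing in $u$. It commutes with any increasing map applied to all coordinates, and in particular with shifts. It is therefore $1$-Lipschitz in the maximum norm.

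Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and independent of $\theta$. Put
$$Y=T_f(U)-\tfrac12,\qquad \tau^2=\mathbb E Y^2,\qquad \xi_i=\operatorname{sign}(U_i-\tfrac12),\qquad Z_w=\tfrac12\sum_iw_i\xi_i .$$
The *pivot* $I$ is the voter with $U_I=T_f(U)$, so $\phi_i=\Pr[I=i]$.

The dual rule $f^\dagger(x)=1-f(\mathbf 1-x)$ satisfies $T_{f^\dagger}(u)=1-T_f(\mathbf 1-u)$. It has the same index $\phi$, and its centered threshold is distributed as $-Y$. A congress is its own dual.

**Lemma 2.** *Let $\Delta_i=P-p(d_i,\theta)\ge0$ and $B(f)=\Pr[T_f(U)\le P<T_f(U+\Delta)]$. Then*
$$R(f)=\mathbb E\,G(|Y|)+\tfrac12\big(B(f)+B(f^\dagger)\big).$$

*Proof.* Let voter $i$ be correct when $U_i\le p(d_i,\theta)$, that is, when $U_i+\Delta_i\le P$. If the truth is $1$, the rule errs exactly when $P<T_f(U+\Delta)$. This has probability $\Pr[P<\frac12+Y]+B(f)$. If the truth is $0$, the same holds with $f^\dagger$, giving $\Pr[P<\frac12-Y]+B(f^\dagger)$. For all but countably many $y\in[0,\frac12]$,
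$$\tfrac12\Pr[P<\tfrac12+y]+\tfrac12\Pr[P<\tfrac12-y]=e_\infty+G(y).$$
Since $Y$ has no atoms and is independent of $P$, averaging proves the claim. ∎

Under (A1), every rule therefore has nonnegative regret. The next lemma connects the threshold to voting power. Let $Y_\eta$ denote $Y$ clipped to $[-\eta,\eta]$, and let $\psi_i=2\,\mathbb E[Y\xi_i]$.

**Lemma 3.** *Let $f$ be any rule.*

*(a) For $0<\eta\le\frac12$, we have $2\,\mathbb E[Y_\eta\xi_i]=\mathbb E\big[(1-2|Y|)\,\mathbf 1[I=i,\,|Y|<\eta]\big]$. In particular, $\|\phi-\psi\|_1\le2\tau$.*

*(b) If $a\in[0,b]^n$, $b\le\frac14$ and $\|a\|\le\frac12$, then*
$$\big|\mathbb E[T_f(U)-T_f(U-a)]-\langle a,\phi\rangle\big|\le4b\tau+2b^2+4\tau\|a\|^2 .$$

*Proof.* (a) Fix all coordinates except $U_i$. Then $Y_\eta$ is a continuous, piecewise linear function of $U_i$, with derivative $\mathbf 1[I=i,|Y|<\eta]$ almost everywhere. For any such function $v$, integration by parts gives
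$$\int_0^1v(t)\operatorname{sign}(t-\tfrac12)\,dt=\int_0^1v'(t)\min(t,1-t)\,dt .$$
When $I=i$, we have $\min(U_i,1-U_i)=\frac12-|Y|$, which proves the identity. Taking $\eta=\frac12$ gives $\|\phi-\psi\|_1=2\,\mathbb E|Y|\le2\tau$.

(b) Define $V_i\in[0,1]$ by $U_i=V_i+2a_i\min(V_i,1-V_i)$. The $V_i$ are independent, with densities $1-2a_i\operatorname{sign}(t-\frac12)$. Moreover,
$$|V_i-U_i|\le b,\qquad U_i-a_i=V_i-2a_i|V_i-\tfrac12| .$$
So $U_i-a_i$ lies between $\chi(V_i)$ and $V_i$, where $\chi(v)=v-2b|v-\frac12|$ is increasing. It follows that
$$0\le T_f(V)-T_f(U-a)\le2b\,|T_f(V)-\tfrac12|\le2b(|Y|+b).\tag{2}$$

Write the joint density of $V$, evaluated at $U$, as
$$\prod_i(1-2a_i\xi_i)=1-2\sum_ia_i\xi_i+\rho .$$
Products of distinct sets of the $\xi_i$ are orthonormal. With $x=4\|a\|^2\le1$, this gives $\mathbb E\rho^2\le e^x-1-x\le x^2$. Hence
$$\mathbb E\,T_f(V)=\mathbb E\,T_f(U)-\langle a,\psi\rangle+\mathbb E[Y\rho],\qquad|\mathbb E[Y\rho]|\le4\tau\|a\|^2 .$$
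Combine this with (2) and with $|\langle a,\phi-\psi\rangle|\le2b\tau$. ∎

We now prove the first item of Lemma 1. The second is proved in Appendix A.1.

*Proof of Lemma 1, first item.* Let $\delta_i=\min(d_i,\Lambda)$, $h_i=\Lambda-\delta_i$ and $\eta=\Lambda^{1/8}$. Then $\|h\|^2\le\Lambda\sum_ih_i\le M\Lambda$. By Lemma 2 and (1), $\tau^2=O(\Lambda)$. Hence $\Pr[|Y|\ge\eta]=O(\Lambda^{3/4})$.

*Step 1: the cost of concentrated power.* Let $\tilde\psi_i=2\,\mathbb E[Y_\eta\xi_i]$. By Lemma 3(a),
$$0\le\phi_i-\tilde\psi_i\le2\eta\phi_i+\Pr[I=i,\,|Y|\ge\eta],$$
so $\|\phi-\tilde\psi\|\le2\eta\|\phi\|+O(\Lambda^{3/4})$. Bessel's inequality gives $\|\tilde\psi\|\le2\tau$. Therefore $\|\phi\|=O(\sqrt\Lambda)$ and $\|\phi-\tilde\psi\|=o(\sqrt\Lambda)$. Consequently,
$$\mathbb E(Y_\eta-Z_\phi)^2=\mathbb EY_\eta^2-\tfrac12\langle\phi,\tilde\psi\rangle+\tfrac14\|\phi\|^2=\mathbb EY_\eta^2-\tfrac14\|\phi\|^2+o(\Lambda).$$
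By (A1), (1) and the identity $\gamma/8=s\kappa$,
$$\mathbb E\,G(|Y|)\ge\mathbb E\,G(|Y_\eta|)=s\kappa\|\phi\|^2+\tfrac\gamma2\,\mathbb E(Y_\eta-Z_\phi)^2+o(\Lambda).\tag{3}$$

*Step 2: deficits move the threshold.* For $\sigma\in[0,C]$, let $m(\sigma)=T_f(U+\sigma\delta)-T_f(U)$. This function of $\sigma$ is $\Lambda$-Lipschitz and takes values in $[0,C\Lambda]$. We have $T_f(U+\sigma\delta)=\sigma\Lambda+T_f(U-\sigma h)$. Lemma 3(b) with $a=\sigma h$ therefore gives, uniformly in $\sigma$,
$$\mathbb E\,m(\sigma)=\sigma\Lambda-\sigma\langle h,\phi\rangle+O(\Lambda^{3/2})=\sigma\langle\delta,\phi\rangle+O(\Lambda^{3/2}).\tag{4}$$

*Step 3: moving the threshold causes errors.* Let $\Delta_i'=P-p(\delta_i,\theta)\le\Delta_i$, and let $\mathcal E$ be the event $T_f(U)\le P<T_f(U+\Delta')$. Then $B(f)\ge\Pr[\mathcal E]$. By (A3),
$$|T_f(U+\Delta')-T_f(U)-m(S)|\le C\Lambda^2 .$$

Let $S_t$ have the law of $S$ given $P=t$, independently of $U$, and fix $\varepsilon>0$. For small $\Lambda$, we have $C\Lambda^2\le\varepsilon\Lambda$, and the following two facts hold whenever $|t-\frac12|\le2\eta$. First, $|g(t)-g(\frac12)|\le\varepsilon$. Second, by weak continuity, $S_t$ can be coupled with $S_{1/2}$ so that $\Pr[|S_t-S_{1/2}|>\varepsilon]\le\varepsilon$.

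Condition on a value of $U$ with $|Y|<\eta$. The event $\mathcal E$ forces $P=T_f(U)+y$ for some $y\in[0,2C\Lambda]$. Given this value of $P$, the probability of $\mathcal E$ lies between
$$\Pr[m(S_{1/2})>y+2\varepsilon\Lambda\mid U]-\varepsilon\quad\text{and}\quad\Pr[m(S_{1/2})>y-2\varepsilon\Lambda\mid U]+\varepsilon .$$
Integrating over $y$ against the density of $P$ gives
$$\Pr[\mathcal E\mid U]=g(\tfrac12)\,\mathbb E[m(S_{1/2})\mid U]+O(\varepsilon\Lambda).$$
The event $|Y|\ge\eta$ contributes only $o(\Lambda)$ to $\mathbb E\,m(S_{1/2})$. Since $\varepsilon$ was arbitrary, (4) yields
$$\Pr[\mathcal E,\ |Y|<\eta]=s\langle\delta,\phi\rangle+o(\Lambda).\tag{5}$$

The only property of $f$ used in Steps 2 and 3 is $\tau^2=O(\Lambda)$, so they also apply to $f^\dagger$. Substituting (3) and (5) into Lemma 2 gives
$$R(f)\ge s\,Q_\Lambda(\phi)+\tfrac\gamma2\,\mathbb E(Y_\eta-Z_\phi)^2-o(\Lambda).\tag{6}$$
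Dropping the middle term finishes the proof. ∎

### 3.1 Distributions with a Power Tail

We first draw the deficits independently from a distribution function $D$ with $D(x)\sim cx^\beta$ as $x\to0$, where $c,\beta>0$. Define
$$k_n=\big((\beta+1)\kappa\big)^{\frac{\beta}{\beta+1}}(cn)^{\frac1{\beta+1}},\qquad\ell_n=\frac{(\beta+1)\kappa}{k_n},\qquad J(y)=\frac{\beta y^{1/\beta}+1/y}{\beta+1}.$$
The function $J$ has a unique minimum on $(0,\infty)$, namely $J(1)=1$.

**Theorem 1.** *Assume (A1)–(A3). Almost surely, $K^\star\sim k_n$. More precisely, for sequences of odd $k$:*

- *If $k/k_n\to y\in(0,\infty)$, then $R(\mathrm{Maj}_k)\sim s\ell_nJ(y)$.*
- *If $R(\mathrm{Maj}_k)\le(1+o(1))s\ell_n$, then $k\sim k_n$.*

*Proof.* Note that $cn\ell_n^\beta=k_n$, which grows as a power of $n$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely
$$N(x\ell_n)/k_n\to x^\beta\tag{7}$$
for all rational $x>0$. By monotonicity, this holds for all $x>0$. Bounded convergence then gives
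$$\sum_i(x\ell_n-d_i)_+=\int_0^{x\ell_n}N(t)\,dt\to\kappa x^{\beta+1}.\tag{8}$$
So Lemma 1 applies with $\Lambda=x\ell_n$ for every fixed $x$. For $\mathrm{Maj}_k$, both the weight vector $w$ and the index $\phi$ are uniform on the first $k$ voters.

Suppose $k/k_n\to y$. Inverting (7) gives $d_k\sim y^{1/\beta}\ell_n$, and bounded convergence gives
$$\frac1k\sum_{i\le k}d_i\sim\frac{\beta}{\beta+1}\,y^{1/\beta}\ell_n .$$
Take $x>y^{1/\beta}$, so that $Q_\Lambda(w)\sim\ell_nJ(y)$. The second item of Lemma 1 gives the upper bound on $R(\mathrm{Maj}_k)$. In particular $R(\mathrm{Maj}_k)=O(\Lambda)$, so the first item gives the matching lower bound.

Now suppose $R(\mathrm{Maj}_k)\le(1+o(1))s\ell_n$, and pass to a subsequence on which $k/k_n\to y\in[0,\infty]$. Lemma 1 with $\Lambda=2\ell_n$ gives
$$\frac1k\sum_{i\le k}\min(d_i,2\ell_n)+\frac\kappa k\le(1+o(1))\ell_n .$$
If $y=0$, the second term is much larger than $\ell_n$. If $y=\infty$, the first term is $(2-o(1))\ell_n$ by (7). So $0<y<\infty$, and then $J(y)\le1$ forces $y=1$.

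Finally, $K^\star$ is at least as good as an odd $k\sim k_n$, so the second item of the theorem applies to it. ∎

Thus a competence density that is positive at the top ($\beta=1$) gives a **square-root law**, and one that vanishes linearly ($\beta=2$) gives a **cube-root law**. The function $J$ also describes the near-optimal sizes, which Revel et al. suggested studying. For $\beta=1$, halving or doubling the congress raises its regret by a quarter.

The conclusion survives when hard issues are extremely rare.

**Corollary 1.** *Suppose that with probability $\varepsilon_n>0$ the issue is drawn as in Theorem 1. Otherwise, voters are correct independently with probabilities $p_0(d_i)$, where $p_0$ is continuous at $0$ and $p_0(0)>\frac12$. If $\log(1/\varepsilon_n)=o(n^{1/(\beta+1)})$, then the most accurate size is still asymptotic to $k_n$ almost surely.*

*Proof.* The error probability is
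$$(1-\varepsilon_n)e_0(k)+\varepsilon_n\big(e_\infty+R(\mathrm{Maj}_k)\big),$$
where $e_0(k)\ge0$ is the error on the independent issues and $R$ refers to the hard issues. For odd $k\sim k_n$, Hoeffding's inequality gives $e_0(k)\le e^{-\Omega(k_n)}=o(\varepsilon_n\ell_n)$. Every minimizer therefore has $R(\mathrm{Maj}_k)\le(1+o(1))s\ell_n$, and Theorem 1 applies. ∎

For an example, take $p(d,\theta)=(1-d)P$ and $d_i=i/(n+1)$. These deficits satisfy (7), which is all that the proofs use. If $P\equiv1$, this is the uniform model of Revel et al., who proved $K^\star\ge(3-2\sqrt2)n-O(1)$. Now let $P$ instead be drawn from the density $2t$ on one issue in a million. Then $\kappa=\frac12$, and $K^\star\sim\sqrt n$.

### 3.2 When Is the Optimal Size Linear?

We next drop (A2), (A3) and the power tail, and identify what separates the two regimes.

**Theorem 2.** *Assume (A1), with $G(x_1)>0$ for some $x_1<\frac12$. Suppose that for some constant $C$, we have $P-p(d,\theta)\le Cd$ always, and $P-p(d,\theta)\ge d/C$ whenever $\frac12\le P\le\frac12+\frac1C$. Draw the deficits independently from a distribution that has $0$ in its support but no atom there. Almost surely:*

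- *If $\frac12$ is not in the support of $P$, then $K^\star=\Theta(n)$.*
- *If $\frac12$ is in the support of $P$, then $K^\star=o(n)$. Moreover, $R(\mathrm{Maj}_{K^\star})\to0$, while the regret of direct democracy stays bounded away from $0$.*

The proof is in Appendix A.2. The first item recovers the linear order that Revel et al. found for distributions bounded away from $1$. It also shows that correlation alone does not break the linear law. What breaks it is the presence of issues on which the best experts are nearly evenly split.

## 4 Can Any Voting Rule Outperform a Congress?

A majority of the top $k$ voters is only one possible institution. Supermajorities, vetoes, several chambers, indirect elections and delegation arranged before the issue arrives are all monotone rules. We now optimize over the entire class. The lower bounds extend to randomized rules by averaging.

In this section the deficits are arbitrary. Define two cutoffs $\lambda$ and $\mu$ by
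$$\sum_i(\lambda-d_i)_+=\kappa,\qquad\sum_i(\mu-d_i)_+=2\kappa .$$
Since $(2\lambda-d)_+\ge2(\lambda-d)_+$, we have $\lambda\le\mu\le2\lambda$. Our asymptotics are as $\mu\to0$, uniformly over $n$ and the deficits. This limit holds almost surely when the deficits are drawn from any distribution with $0$ in its support.

### 4.1 The Optimal Rule

Define
$$w_i^\star=\frac{(\mu-d_i)_+}{2\kappa},\qquad Q^\star=\mu-\kappa\|w^\star\|^2 .$$
The vector $w^\star$ is a probability vector with $\|w^\star\|^2\le\max_iw_i^\star\le\mu/(2\kappa)$. Hence $\mu/2\le Q^\star\le\mu$.

**Theorem 3.** *Assume (A1)–(A3) and let $\mu\to0$.*

- *Over all monotone rules, $\min_fR(f)\sim R(f_{w^\star})\sim sQ^\star$.*
- *Suppose also that $N(\mu)=O(1/\mu)$. If $R(f)\sim sQ^\star$, then $\|\phi(f)-w^\star\|_1\to0$, and $f$ agrees with $f_{w^\star}$ on a $1-o(1)$ fraction of the $2^n$ vote profiles.*

*Proof.* Since $\min(d_i,\mu)=\mu-2\kappa w_i^\star$, every probability vector $w$ satisfies
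$$Q_\mu(w)=\mu-2\kappa\langle w^\star,w\rangle+\kappa\|w\|^2=Q^\star+\kappa\|w-w^\star\|^2 .\tag{9}$$
Apply Lemma 1 with $\Lambda=\mu$ and $M=\max\{2\kappa,1/(2\kappa),s\}$. Its second item gives $R(f_{w^\star})\le sQ^\star+o(\mu)$. A rule with $R(f)>M\mu$ has $R(f)>sQ^\star$. Every other rule satisfies, by (6) and (9),
$$R(f)\ge sQ^\star+s\kappa\|\phi-w^\star\|^2+\tfrac\gamma2\,\mathbb E(Y_\eta-Z_\phi)^2-o(\mu).$$
This proves the first item.

If $R(f)\sim sQ^\star$, both middle terms are $o(\mu)$. The vectors $\phi$ and $w^\star$ have the same sum, and $w^\star$ has $N(\mu)$ nonzero entries. So
$$\|\phi-w^\star\|_1=2\sum_i(w_i^\star-\phi_i)_+\le2\sqrt{N(\mu)}\,\|\phi-w^\star\|\to0 .$$

Next, $\mathbb E(Z_\phi-Z_{w^\star})^2=\frac14\|\phi-w^\star\|^2$, so $\mathbb E(Y_\eta-Z_{w^\star})^2=o(\mu)$. We also have $\|w^\star\|^2\ge1/N(\mu)=\Omega(\mu)$, and hence $\max_iw_i^\star=o(\|w^\star\|)$. By Lindeberg's central limit theorem, $2Z_{w^\star}/\|w^\star\|$ is asymptotically standard normal. Therefore $Y$ and $Z_{w^\star}$ have the same sign with probability $1-o(1)$.

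The profile $x_i=\mathbf 1[U_i\le\frac12]$ is uniform on $\{0,1\}^n$. On this profile, $f(x)=1$ exactly when $Y\le0$, and $f_{w^\star}(x)=1$ exactly when $Z_{w^\star}<0$. This proves the second item. ∎

For a power tail, (7) and (8) give
$$\lambda\sim\ell_n,\qquad\mu\sim2^{1/(\beta+1)}\ell_n,\qquad N(\mu)\sim2^{\beta/(\beta+1)}k_n .\tag{10}$$
The condition $N(\mu)=O(1/\mu)$ then holds automatically. So in this case a small congress is the form that *every* asymptotically optimal rule takes, even though all $n$ votes are available at no cost.

### 4.2 The Price of Equal Votes

Real congresses give one vote to each member. The next theorem shows that little is lost by doing so.

**Theorem 4.** *Assume (A1)–(A3) and let $\mu\to0$. Then $R(\mathrm{Maj}_{K^\star})\sim s\lambda$, and*
$$R(\mathrm{Maj}_{K^\star})\le\big(\tfrac43+o(1)\big)\min_fR(f).$$
*The constant $\frac43$ is best possible. For a power tail, almost surely*
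$$\frac{R(\mathrm{Maj}_{K^\star})}{\min_fR(f)}\to\frac{\beta+2}{\beta+1}\,2^{-1/(\beta+1)}\le\frac{2}{e\ln2}<1.062 .$$

The proof is in Appendix A.3. It gives a simple prescription for any competence profile. Admit voters in order of merit until the members' total advantage over the best outsider, $\sum_{i\le k}(d_{k+1}-d_i)$, reaches $\kappa$.

## 5 Discussion

Accuracy alone can justify a congress whose size is a root of the population. When the issue distribution is smooth near a toss-up, sampling noise costs only order $1/k$. Diluting the congress costs order $(k/n)^{1/\beta}$, and the two balance at $k\asymp n^{1/(1+\beta)}$. The empirical exponent $0.36$ corresponds to $\beta\approx1.8$. This makes the data compatible with the epistemic approach. It is not evidence that legislatures are in fact chosen by competence.

Monotonicity is essential to Theorem 3. Take $p(d,\theta)=(1-d)P$ with uniform deficits and $P>0$. Consider the procedure that picks whichever option is more popular in the better half of society than in the worse half. These halves are correct at rates close to $3P/4$ and $P/4$, so its error tends to $0$, in the spirit of Prelec et al. [2017]. But it counts half of all ballots *against* the option for which they were cast.

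We have assumed sincere voting, which need not be rational [Austen-Smith and Banks, 1996]. Under an exactly optimal monotone rule, however, it is an equilibrium for truth-seeking voters when $\mu$ is small, by the argument of McLennan [1998]. A voter who deviates on one of her two signals turns the rule into another monotone function, which cannot be more accurate. The effects of deviating on the two signals add.

Our results are asymptotic, and they assume one ranking of voters across all issues. If different people are expert on different issues, the optimal rule should also reward diversity. Determining that rule is a natural next problem.

## Appendix A: Missing Proofs

### A.1 Second Item of Lemma 1

Keep the notation $\delta,h,\eta$ from the first item, and let $f=f_w$ and $\omega=\|w\|\le\sqrt{M\Lambda}$. Put $W(t)=\sum_iw_i\mathbf 1[U_i\le t]$, which has mean $t$ for $t\in[0,1]$. We have $Y\le x$ exactly when $W(\frac12+x)>\frac12$. Hoeffding's inequality therefore gives
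$$\Pr[|Y|\ge x]\le2e^{-2x^2/\omega^2}.\tag{11}$$
In particular, $\tau^2=O(\Lambda)$ and $\Pr[|Y|\ge\eta]=o(\Lambda)$.

We claim that
$$\mathbb E(Y-Z_w)^2=o(\omega^2).\tag{12}$$
The argument is that of Ghosh [1971] for sample quantiles. Let $H_x=W(\frac12+x)-W(\frac12)-x$, which has mean $0$ and variance at most $|x|\omega^2$. Since $W(\frac12)=\frac12-Z_w$,
$$Y\le x\iff Z_w<x+H_x .$$

Fix $\varepsilon>0$, and consider the points $x_j=j\varepsilon\omega$ with $|j|\le\varepsilon^{-2}+1$. By Chebyshev's inequality, $|H_{x_j}|\le\varepsilon\omega$ at all of them with probability $1-O_\varepsilon(\omega)$. Suppose this holds and $|Y|<\omega/\varepsilon$. Choose $j$ with $x_{j-1}<Y\le x_j$. Then $x_{j-1}-\varepsilon\omega\le Z_w<x_j+\varepsilon\omega$, so $|Y-Z_w|\le2\varepsilon\omega$.

Together with (11), this shows that $(Y-Z_w)/\omega\to0$ in probability, uniformly as $\omega\to0$. Both $Y/\omega$ and $Z_w/\omega$ have bounded fourth moments, so (12) follows.

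Since $\mathbb EZ_w^2=\omega^2/4$, equations (1), (11) and (12) give
$$\mathbb E\,G(|Y|)\le\big(\tfrac\gamma2+o(1)\big)\tau^2+\Pr[|Y|\ge\eta]=s\kappa\|w\|^2+o(\Lambda).$$

Next, $\psi_i-w_i=2\,\mathbb E[(Y-Z_w)\xi_i]$, so Bessel's inequality and (12) give $\|\psi-w\|=o(\sqrt\Lambda)$. The vectors $\phi$ and $w$ both sum to $1$. By Lemma 3(a),
$$|\langle\delta,\phi-w\rangle|=|\langle h,\phi-w\rangle|\le\|h\|\,\|\psi-w\|+2\Lambda\tau=o(\Lambda).$$

Finally, $f$ and $f^\dagger$ depend only on voters with $d_i\le\Lambda$, and for these voters $\Delta_i'=\Delta_i$. So $B(f)=\Pr[\mathcal E]$. By (5) and (11), $B(f)=s\langle\delta,w\rangle+o(\Lambda)$, and the same holds for $f^\dagger$. Lemma 2 completes the proof. ∎

### A.2 Proof of Theorem 2

Let $D$ be the distribution function of the deficits.

Suppose first that the support of $P$ is at distance $x_0>0$ from $\frac12$. Take an odd $k\sim\frac12D(x_0/(2C))\,n$. Almost surely, $d_k\le x_0/(2C)$ for large $n$. Whenever $P>\frac12$, every member then has competence at least $\frac12+\frac{x_0}2$. By Hoeffding's inequality,
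$$R(\mathrm{Maj}_k)\le e^{-kx_0^2/2}=e^{-\Omega(n)}.$$
On the other hand, for a congress of any odd size $j$, we have $Y>x_1$ whenever $U_1,\dots,U_j$ all exceed $\frac12+x_1$. Lemma 2 gives
$$R(\mathrm{Maj}_j)\ge G(x_1)\,(\tfrac12-x_1)^j .$$
Taking $j=K^\star$ and comparing the two bounds shows that $K^\star=\Omega(n)$.

Now suppose that $\frac12$ is in the support of $P$. For a fixed odd $k$, the threshold of $\mathrm{Maj}_k$ is one of $U_1,\dots,U_k$. Hence $B(\mathrm{Maj}_k)\le kCd_k$, which tends to $0$ almost surely as $n\to\infty$. Also, $\mathbb E\,G(|Y|)\to0$ as $k\to\infty$, because $Y\to0$ in probability and $G(0+)=0$. By Lemma 2, $R(\mathrm{Maj}_{K^\star})\to0$.

Fix $\varepsilon>0$, and choose $b\in(0,\frac12)$ with $D(2b)<\varepsilon/2$. Almost surely, for large $n$, every congress of size $k\ge\varepsilon n$ has average deficit at least $b$. The event
$$\mathcal T=\{\tfrac12\le P\le\tfrac12+b/(2C)\}$$
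has positive probability, by the support assumption and $G\ge0$.

For any issue in $\mathcal T$, such a congress has average competence at most $\frac12-b/(2C)$. It therefore errs with probability $1-o(1)$, uniformly. By contrast, $k$ ideal experts err with probability at most $\frac12$. Therefore
$$R(\mathrm{Maj}_k)\ge B(\mathrm{Maj}_k)\ge(\tfrac12-o(1))\Pr[\mathcal T].$$
This covers direct democracy, and shows that $K^\star<\varepsilon n$ for large $n$. ∎

### A.3 Proof of Theorem 4

If $w$ is uniform on the first $k$ voters, then
$$Q_\lambda(w)=\lambda+\frac1k\Big(\kappa-\sum_{i\le k}(\lambda-d_i)_+\Big)\ge\lambda .$$
The first item of Lemma 1 gives $R(\mathrm{Maj}_k)\ge s\lambda-o(\lambda)$ for every $k$. (Congresses that violate its hypothesis with $M\ge s$ satisfy this bound trivially.)

Now take $k$ to be whichever of $N(\lambda)$ and $N(\lambda)-1$ is odd. Since $N(\lambda)\ge\kappa/\lambda$, we have $\|w\|^2=1/k=O(\lambda)$. Also $Q_\lambda(w)\le\lambda+\lambda/k$. The second item of Lemma 1 then shows that $R(\mathrm{Maj}_{K^\star})\sim s\lambda$.

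By Theorem 3, it remains to compare $\lambda$ with $Q^\star$. Using (9) and $\lambda\le\mu$,
$$Q^\star\ge Q_\lambda(w^\star)=\lambda+\sum_i\big(\kappa(w_i^\star)^2-(\lambda-d_i)_+w_i^\star\big)\ge\lambda-\frac1{4\kappa}\sum_i(\lambda-d_i)_+^2\ge\tfrac34\lambda .$$

For tightness, take $r$ voters of deficit $0$ and $r^2$ voters of deficit $\kappa/r$, so that $\lambda=\kappa/r$. Let $w$ spread half of the weight evenly over each group. By (9), as $r\to\infty$,
$$Q^\star\le Q_\mu(w)=\frac\lambda2+\frac{\kappa}{4r}+\frac{\kappa}{4r^2}=\big(\tfrac34+o(1)\big)\lambda .$$

For a power tail, (7) and (10) give
$$\sum_i(\mu-d_i)_+^2=2\int_0^\mu(\mu-t)N(t)\,dt\sim\frac{2\mu^2N(\mu)}{(\beta+1)(\beta+2)}\sim\frac{4\kappa\mu}{\beta+2}.$$
Hence $Q^\star\sim\frac{\beta+1}{\beta+2}\mu$. By (10), $\lambda/Q^\star\to(1+y)2^{-y}$ with $y=1/(\beta+1)$. The maximum of this expression over $y$ is $2/(e\ln2)$. ∎

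## Appendix B: Distribution Examples

**A shared shock to competence.** Let $p(d,\theta)=(1-d)P$, where $P\sim\mathrm{Beta}(a,b)$ and $a>b$. Then $S=P$, and (A3) is immediate. Moreover,
$$\frac{g(\frac12+x)}{g(\frac12-x)}=\left(\frac{1+2x}{1-2x}\right)^{a-b}\ge1,\qquad\frac{g'(\frac12)}{g(\frac12)}=2(a-b).$$
So (A1) and (A2) hold, and $\kappa=(a-b)/2$. Uniform deficits give $K^\star\sim\sqrt{(a-b)n}$. Deficits with density $2x$ give $K^\star\sim\big(\frac32(a-b)\big)^{2/3}n^{1/3}$.

**Correlated Gaussian signals.** Let voter $i$ be correct when $\theta-d_i+\zeta_i>0$. Here the $\zeta_i$ are independent standard normals, and $\theta\sim\mathcal N(a,v)$ with $a,v>0$. Then $p(d,\theta)=\Phi(\theta-d)$, where $\Phi$ is the standard normal distribution function. The slope $S=\Phi'(\theta)$ is a continuous function of $P$, and $\Phi''$ is bounded, so (A3) holds. With $z=\Phi^{-1}(\frac12+x)$,
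$$\frac{g(\frac12+x)}{g(\frac12-x)}=e^{2az/v}\ge1,\qquad\frac{g'(\frac12)}{g(\frac12)}=\frac{\sqrt{2\pi}\,a}{v}.$$
So (A1) and (A2) hold, and $\kappa=\pi a/(4v)$. For uniform deficits, $K^\star\sim\sqrt{\pi an/(2v)}$, however small the fixed variance $v$ of the common shock is.
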